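# Sharp Confidence Intervals for the Mean-Absolute Deviation in Distributionally Robust Strategic Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the data-driven ambiguity set of Wang, Prasad, Hanasusanto, and Hasenbein for Naor's queue can be shrunk. Given $N$ independent samples from a distribution on a known interval $[a,b]$, they surround the empirical mean-absolute deviation (MAD) by an interval of radius $(b-a)\sqrt{K\log(4/\delta)/(2N)}$ with $K=9$. We first prove a Hoeffding inequality for the empirical MAD whose exponent is optimal for every positive value of the true MAD. We then show that the ambiguity set has distribution-free coverage $1-\delta$, for all $N$ and $\delta$, exactly when $K\ge K^\star$, where $1.09<K^\star<1.1$. An interval that is not centered at the empirical MAD attains the length corresponding to $K=1$, and no procedure attains a smaller constant. Finally, the revenue maximizer's out-of-sample guarantee holds for all distributions, $N$, and $\delta$ exactly when $K\ge1$.

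## 1 Introduction

In the model of Naor [12], customers observe the length of an $M/M/1$ queue before deciding whether to join. Service has rate $\mu$ and is worth $R$, and time in the system costs $C$ per unit. A manager picks a joining threshold to maximize either social benefit or toll revenue. Liu and Hasenbein [7] and Chen and Hasenbein [2] let the arrival rate be random with a known distribution.

Wang et al. [16] assume that only samples of the arrival rate are available. Their manager optimizes against every distribution whose mean and mean-absolute deviation (MAD) lie in two confidence intervals. Mean–MAD information is attractive because of the three-point bound of Ben-Tal and Hochman [1], which also underlies the robust optimization models of Postek et al. [13] and the queueing bounds of van Eekelen et al. [15]. To calibrate their model, Wang et al. derive a distribution-free interval for the MAD [16, Theorem 4.3]. It is three times as wide as their interval for the mean. At the 95% level, it excludes no possible value of the MAD unless there are at least 79 samples.

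The empirical MAD is biased, and it is neither convex nor concave as a function of the empirical distribution. Herrey [4] treats normal data, and Segers [14] describes the limit law, which need not be normal. A general tool gives some improvement. On $[0,1]$, the error of the empirical MAD is at most twice the Kolmogorov distance between the empirical and true distributions, so Massart's inequality [9] lowers the factor three to two. Finite-sample bounds for the variance are well developed; see Maurer and Pontil [11] and Martinez-Taboada and Ramdas [8]. We know of no earlier distribution-free finite-sample bound for the MAD with an optimal exponent.

Our approach compares the empirical MAD with two averages of independent variables, chosen according to the deviation under study. We then show that a Bernoulli distribution with the same MAD controls both averages. This yields three contributions, all for independent, identically distributed samples with known bounded support.

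1. We show that, after a change of scale, the empirical MAD obeys Hoeffding's relative entropy bound for a sample mean, up to a factor of two. The exponent is optimal.

2. We identify the smallest constant $K^\star$ that can replace the 9 in the interval of [16] while preserving joint coverage for all distributions, sample sizes, and confidence levels. The value $1.1$ is valid and $1.09$ is not. Among arbitrary intervals for the MAD, the optimal constant is $1$.

3. We show that the optimal constant for the revenue maximizer's out-of-sample guarantee is $1$ in every queue with $R\mu>C$. For the social optimizer, the best constant valid in all such queues lies between $1$ and $K^\star$.

Section 2 describes the model. Section 3 presents the concentration inequality, Section 4 the optimal intervals, and Section 5 the guarantees for the queue. The longer calculations are in the appendices. Results of [16] are numbered as in its arXiv version.

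**Notation:** We write $\bar x=1-x$ and $x^+=\max\{x,0\}$. A hat on a statistic marks its empirical version. The binary relative entropy is
$$\mathrm{kl}(x,q)=x\log(x/q)+\bar x\log(\bar x/\bar q),$$
with the usual conventions at $0$ and $1$. Logarithms are natural.

## 2 Data-Driven Strategic Queues Model

The traffic intensity $\tilde\rho$ has an unknown distribution $\mathbb P^\star$ on $[a,b]$, where $0\le a<b$. We assume $R\mu>C>0$. For a threshold $1\le n\le n_e=\lfloor R\mu/C\rfloor$, the social benefit and revenue rates are
$$f_n(\rho)=\frac{\sum_{k=1}^n(R\mu-Ck)\rho^k}{\sum_{k=0}^n\rho^k},\qquad r_n(\rho)=(R\mu-Cn)\frac{\sum_{k=1}^n\rho^k}{\sum_{k=0}^n\rho^k}.$$
The last fraction is concave and strictly increasing in $\rho$ [16, Lemmas 3.7 and A.2]. An increasing affine change of variables preserves these properties. We therefore rescale the support to $[0,1]$ and keep the names $f_n$ and $r_n$. Radii in the original units are obtained by multiplying by $b-a$.

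Let $m=\mathbb E[\tilde\rho]$ and $d=\mathbb E|\tilde\rho-m|$. From independent samples $\hat\rho_1,\dots,\hat\rho_N$, form
$$\hat m=\frac1N\sum_i\hat\rho_i,\qquad \hat d=\frac1N\sum_i|\hat\rho_i-\hat m|.$$
For $\delta\in(0,1)$ and $K\ge0$, set
$$\varepsilon=\frac{\log(4/\delta)}N,\quad t=\sqrt{\varepsilon/2},\quad \mathcal T=[\hat m-t,\hat m+t],\quad \mathcal D_K=[\hat d-\sqrt K\,t,\ \hat d+\sqrt K\,t].$$
Let $\mathcal P_K$ contain all distributions on $[0,1]$ with mean in $\mathcal T$ and MAD in $\mathcal D_K$. With $c_n=f_n$ or $c_n=r_n$, the manager computes
$$v^\star=\max_{1\le n\le n_e}\ \inf_{\mathbb P\in\mathcal P_K}\mathbb E_{\mathbb P}[c_n(\tilde\rho)]$$
and a maximizer $\hat n$. We study the *coverage property*
$$\mathrm{Prob}(m\in\mathcal T,\ d\in\mathcal D_K)\ge1-\delta \tag{1}$$
and the *out-of-sample guarantee*
$$\mathrm{Prob}\big(v^\star\le\mathbb E_{\mathbb P^\star}[c_{\hat n}(\tilde\rho)]\big)\ge1-\delta. \tag{2}$$
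A property holds *uniformly* if it holds for all $\mathbb P^\star$, all $N\ge1$, and all $\delta\in(0,1)$. Property (1) implies (2), and this is how [16] obtains (2) for $K=9$.

It is convenient to work with half the MAD,
$$s=d/2=\mathbb E(\tilde\rho-m)^+=\mathbb E(m-\tilde\rho)^+.$$
For every $\rho\in[0,1]$,
$$\frac{(\rho-c)^+}{\bar c}\ \text{ is nonincreasing in }c\in[0,1),\qquad \frac{(c-\rho)^+}{c}\ \text{ is nondecreasing in }c\in(0,1]. \tag{3}$$
In particular $(\rho-m)^+\le\bar m\rho$, so $s\le m\bar m$. We define $\theta\in[0,1/2]$ by
$$\theta\bar\theta=s,\qquad\text{so that}\qquad \theta\le m\le\bar\theta. \tag{4}$$
The Bernoulli($\theta$) distribution has the same MAD as $\mathbb P^\star$. The empirical versions $\hat s$ and $\hat\theta$ satisfy the same relations with $\hat m$.

We need three standard facts.

**Lemma 2.1.** *Let $Y$ be the average of $N$ independent, identically distributed $[0,1]$-valued variables with mean $q\in(0,1)$, and let $x\in[0,1]$.*

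1. *The quantity $e^{-N\mathrm{kl}(x,q)}$ bounds $\mathrm{Prob}(Y\ge x)$ if $x\ge q$, and bounds $\mathrm{Prob}(Y\le x)$ if $x\le q$. Hence each of the events $\{Y>q,\ \mathrm{kl}(Y,q)>\varepsilon\}$ and $\{Y<q,\ \mathrm{kl}(Y,q)>\varepsilon\}$ has probability at most $\delta/4$.*
2. *If the variables are Bernoulli and $k_N\in\{0,\dots,N\}$ satisfies $k_N/N\to x$, then $\mathrm{Prob}(Y=k_N/N)=e^{-N\mathrm{kl}(x,q)+o(N)}$.*
3. *With $w_\tau=x+\tau(q-x)$ and $w=(x+2q)/3$,*
$$\mathrm{kl}(x,q)=(q-x)^2\int_0^1\frac{\tau\,\mathrm d\tau}{w_\tau\bar w_\tau}\ \ge\ \frac{(q-x)^2}{2w\bar w}\ \ge\ 2(q-x)^2. \tag{5}$$

*Proof.* Statement 1 is [5, Theorem 1], and statement 2 follows from Stirling's formula. The identity in (5) integrates $\partial_q\mathrm{kl}(x,q)=(q-x)/(q\bar q)$. The first inequality, which goes back to Kemperman [6], is Jensen's inequality for the density $2\tau$. ∎

## 3 A Hoeffding Inequality for the Empirical MAD

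If $d=0$, then $\hat m=m$ and $\hat d=0$ almost surely. In this section we assume $d>0$, so that $\theta>0$ and $0<m<1$.

**Theorem 3.1.** *For every $N\ge1$,*
$$\mathrm{Prob}(\hat\theta\ge x)\le2e^{-N\mathrm{kl}(x,\theta)}\quad\text{for }\theta\le x\le\tfrac12,$$
$$\mathrm{Prob}(\hat\theta\le x)\le2e^{-N\mathrm{kl}(x,\theta)}\quad\text{for }0\le x\le\theta.$$
*If $\mathbb P^\star$ is Bernoulli($\theta$) and $0<x<1/2$, each probability equals $e^{-N\mathrm{kl}(x,\theta)+o(N)}$. For the Bernoulli($1/2$) distribution and $x=0$, the second bound is an equality.*

The proof uses the empirical deviations from the *true* mean,
$$y_+=\frac1N\sum_i(\hat\rho_i-m)^+,\qquad y_-=\frac1N\sum_i(m-\hat\rho_i)^+,$$
which satisfy $y_+-y_-=\hat m-m$. For $x\in[0,1/2]$, define
$$T_+^x=\bar x\,y_++x\,y_-,\qquad T_-^x=x\,y_++\bar x\,y_-.$$
Each $T_\pm^x$ is an average of independent variables with mean $s$. The first lemma is deterministic. It says that any deviation of $\hat\theta$ is visible in one of these two averages.

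**Lemma 3.2.** *The following hold for every sample.*

1. *If $\hat\theta\ge x$, then $\max\{T_+^x,T_-^x\}\ge x\bar x$.*
2. *If $\hat\theta\le x\le\theta$, then $\min\{T_+^x,T_-^x\}\le x\bar x$.*

The second lemma bounds the tails of these averages by a quantity that does not depend on $m$.

**Lemma 3.3.** *Let $T$ be $T_+^x$ or $T_-^x$. Then $e^{-N\mathrm{kl}(x,\theta)}$ bounds $\mathrm{Prob}(T\ge x\bar x)$ if $\theta<x\le1/2$, and bounds $\mathrm{Prob}(T\le x\bar x)$ if $0<x<\theta$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.1.* For $x\notin\{0,\theta\}$, combine the lemmas with a union bound. The case $x=\theta$ is trivial, and $x=0$ follows by letting $x\downarrow0$.

A sample of zeros and ones has $\hat s=\hat m(1-\hat m)$, so $\hat\theta=\min\{\hat m,1-\hat m\}$. Lemma 2.1(2), with $k_N=\lceil Nx\rceil$ or $\lfloor Nx\rfloor$, gives the matching lower bounds. For the fair coin, $\mathrm{Prob}(\hat\theta=0)=2\cdot2^{-N}$. ∎

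## 4 Optimal Data-Driven MAD Ambiguity Sets

### 4.1 Intervals Centered at the Empirical MAD

To convert Theorem 3.1 into a radius, define
$$\Gamma(x,q)=\frac{8(q\bar q-x\bar x)^2}{\mathrm{kl}(x,q)},\qquad K^\star=\sup_{0<x<q\le1/2}\Gamma(x,q).$$
Let $q_0<1/2$ solve $q_0\bar q_0=1/8$. The next lemma, proved in Appendix B, shows that the two tails need different constants.

**Lemma 4.1.**

1. *If $0<q<x\le\bar q$, then $\Gamma(x,q)\le1$. Moreover, $\Gamma(x,q_0)\to1$ as $x\to q_0$.*
2. *We have $1.09<K^\star<1.1$.*

**Theorem 4.2.** *The coverage property (1) holds uniformly if and only if $K\ge K^\star$. For $K<K^\star$, uniform coverage fails even for $\mathcal D_K$ alone, and even if the 4 in $\log(4/\delta)$ is replaced by any larger constant.*

The necessity part rests on the following example.

**Lemma 4.3.** *Let $x,q\in(0,1/2]$ be distinct with $\Gamma(x,q)>K$, and let $\mathbb P^\star$ be Bernoulli($q$). There are $\varepsilon,\gamma>0$ such that the following holds for $\delta=4e^{-N\varepsilon}$ and all large $N$. With probability at least $e^{\gamma N}\delta$, the interval $\mathcal D_K$ lies strictly above $d$ if $x>q$, and strictly below $d$ if $x<q$.*

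*Proof.* Choose $\varepsilon>\mathrm{kl}(x,q)$ with $K\varepsilon<8(q\bar q-x\bar x)^2$. The radius $\sqrt{K\varepsilon/2}$ does not depend on $N$ and is smaller than $|2x\bar x-d|$. On samples with exactly $\lfloor Nx\rfloor$ ones, $\hat d\to2x\bar x$. By Lemma 2.1(2), these samples have total probability $e^{-N\mathrm{kl}(x,q)+o(N)}$. ∎

*Proof of Theorem 4.2.* If $K<K^\star$, apply Lemma 4.3 to a pair $x<q$ with $\Gamma(x,q)>K$. The factor $e^{\gamma N}$ absorbs any change in the constant 4.

Now let $K\ge K^\star$. We may assume $d>0$ and, after the reflection $\rho\mapsto1-\rho$, that $m\le1/2$. Put $h=\sqrt K\,t/2$, so that $8h^2=K\varepsilon$. Coverage fails only on the events
$$\{\hat m>m+t\},\quad\{\hat m<m-t\},\quad\{\hat s<s-h\},\quad\{\hat s>s+h\}.$$
By Lemma 2.1, each of the first two has probability at most $\delta/4$.

The third event is empty unless $s>h$. In that case, let $x_0\in(0,\theta)$ solve $x_0\bar x_0=s-h$. By Lemma 3.2, the event is covered by
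$$L_\pm=\{T_\pm^{x_0}\le s-h\}.$$
The fourth event is empty unless $s+h<1/4$. In that case, let $x_1\in(\theta,1/2)$ solve $x_1\bar x_1=s+h$. The event is covered by
$$U_\pm=\{T_\pm^{x_1}\ge s+h\}.$$
The definition of $K^\star$ and Lemma 4.1 give $\mathrm{kl}(x_j,\theta)\ge8h^2/K^\star\ge\varepsilon$ for $j=0,1$. By Lemma 3.3, each of $L_\pm$ and $U_\pm$ has probability at most $\delta/4$.

If $s\le h$ or $s+h\ge1/4$, at most four events are involved, and (1) follows. If $h<s<1/4-h$, six events are involved, but their bounds cannot all be tight. Lemma B.1 shows that the failure probability is at most $\delta$ in this case too. ∎

**Remark 4.1.** Replacing 9 by 1.1 divides the sample size needed for a given width of $\mathcal D_K$ by more than eight, up to rounding.

**Remark 4.2.** The model and the confidence statement in [16] concern the MAD about the distribution's own mean, as here. The conic programs in [16, Theorems 4.1 and 4.2] instead constrain $\mathbb E|\tilde\rho-\hat m|$. For that variant, coverage with any $K\ge1$ follows directly from [9], because $\rho$ and $|\rho-\hat m|$ are 1-Lipschitz. Thus $K=1.1$ is valid under either reading.

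### 4.2 Arbitrary Intervals

The excess of $K^\star$ over one is the cost of centering the interval at $\hat d$. To remove it, we invert Theorem 3.1, as is commonly done for means (see, e.g., [3]):
$$\mathcal D_{\rm kl}=\{2q\bar q:\ q\in[0,\tfrac12],\ \mathrm{kl}(\hat\theta,q)\le\varepsilon\}.$$
This set is an interval because $\mathrm{kl}(\hat\theta,\cdot)$ is convex. We call an interval computed from the sample and $\delta$ *valid* if it contains $d$ with probability at least $1-\delta$, uniformly.

**Theorem 4.4.**

1. *The interval $\mathcal D_{\rm kl}$ is valid, and its length never exceeds $2t$.*
2. *Fix $\varepsilon>0$ and $x,q\in(0,1/2]$ with $\mathrm{kl}(x,q)<\varepsilon$, and let $\delta=4e^{-N\varepsilon}$. Among the binary samples with $\lfloor Nx\rfloor$ ones, any valid interval contains $2q\bar q$ on a fraction that tends to one as $N\to\infty$.*
3. *For $K<1$, no valid interval has length at most $2\sqrt K\,t$ for all samples, $N$, and $\delta$.*

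*Proof.* (1) Coverage is immediate if $d=0$. Otherwise, the event $\{\hat\theta>\theta,\ \mathrm{kl}(\hat\theta,\theta)>\varepsilon\}$ is either empty or contained in $\{\hat\theta\ge x\}$ for some $x\in(\theta,1/2]$ with $\mathrm{kl}(x,\theta)=\varepsilon$. Its probability is at most $\delta/2$ by Theorem 3.1. The same holds for the other tail.

For the length, take two admissible values $q_j=\sin^2\phi_j$ with $\phi_j\in[0,\pi/4]$. Jensen's inequality gives
$$2\varepsilon\ge\mathrm{kl}(\hat\theta,q_1)+\mathrm{kl}(\hat\theta,q_2)\ge-2\log\big(\sqrt{q_1q_2}+\sqrt{\bar q_1\bar q_2}\big)=-2\log\cos(\phi_1-\phi_2)\ge(\phi_1-\phi_2)^2.$$
Since $2q\bar q=(1-\cos4\phi)/4$ is 1-Lipschitz in $\phi$, the length is at most $\sqrt{2\varepsilon}=2t$.

(2) Under the Bernoulli($q$) distribution, these samples are equally likely and have total probability $e^{-N\mathrm{kl}(x,q)+o(N)}$. The fraction on which the interval misses $2q\bar q$ is therefore at most $\delta e^{N\mathrm{kl}(x,q)+o(N)}$, which tends to zero.

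(3) Let $q_\pm=q_0\pm\eta$. The two Bernoulli MADs differ by $4\eta(1-2q_0)=\sqrt8\,\eta$, and $\mathrm{kl}(q_0,q_\pm)=4\eta^2+o(\eta^2)$. For small $\eta>0$, we can choose $\varepsilon>\max_\pm\mathrm{kl}(q_0,q_\pm)$ with $K\varepsilon<4\eta^2$. By statement 2, for large $N$ some sample yields an interval containing both MADs. Its length is at least $\sqrt8\,\eta>\sqrt{2K\varepsilon}=2\sqrt K\,t$. ∎

For example, take $N=100$, $\delta=0.05$, and $\hat d=0.18$. The interval $\mathcal D_9$ contains the whole feasible range $[0,0.5]$, whereas $\mathcal D_{1.1}\approx[0.025,0.335]$ and $\mathcal D_{\rm kl}\approx[0.066,0.333]$.

## 5 Finite-Sample Guarantees

The guarantee (2) can hold even when the ambiguity set misses $\mathbb P^\star$, so its optimal constant needs a separate argument.

### 5.1 Social Optimization

**Proposition 5.1.** *For $c_n=f_n$, the guarantee (2) holds uniformly if $K\ge K^\star$. If $C<R\mu<2C$, it does not hold uniformly for any $K<1$.*

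*Proof.* The first claim follows from Theorem 4.2. If $C<R\mu<2C$, then $n_e=1$ and $f_1=r_1$, so Theorem 5.2 below applies. ∎

### 5.2 Revenue Optimization

**Theorem 5.2.** *Fix any $R\mu>C>0$ and any support $[a,b]$ with $0\le a<b$. For $c_n=r_n$, the guarantee (2) holds uniformly if and only if $K\ge1$.*

For sufficiency, we show that $\mathcal P_1$ is likely to contain a distribution at least as unfavorable as the true one.

**Lemma 5.3.** *With probability at least $1-3\delta/4$, there is a $\mathbb Q\in\mathcal P_1$ such that $\mathbb E_{\mathbb Q}[c]\le\mathbb E_{\mathbb P^\star}[c]$ for every concave nondecreasing function $c$ on $[0,1]$.*

*Proof.* If $d=0$, take $\mathbb Q=\mathbb P^\star$. Otherwise let $u=s/m\in(0,\bar m]$, and consider the events
$$G_1=\{\hat m\le m\ \text{ or }\ \mathrm{kl}(\hat m,m)\le\varepsilon\},\qquad G_2=\{\hat s+t/2\ge u(\hat m-t)\}.$$
By Lemma 2.1, $G_1$ fails with probability at most $\delta/4$. We split the failure of $G_2$ into two cases.

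*Failure of $G_2$ with $\hat m\ge m$.* The quantity $x=y_-/m$ is an average of independent $[0,1]$-valued variables with mean $u$. By (3), $\hat s\ge\hat mx$ and $\hat m\le\bar x$. Failure of $G_2$ thus gives $x<u$ and
$$\bar x(u-x)>t(\tfrac12+u).$$
Let $w=(x+2u)/3$. Since $(1+3w)^2-16w\bar w=(1-5w)^2\ge0$, we have
$$\tfrac12+u=\frac{1+3w-x}2\ge\bar x\,\frac{1+3w}2\ge2\bar x\sqrt{w\bar w}.$$
Hence $u-x>2t\sqrt{w\bar w}$, and (5) gives $\mathrm{kl}(x,u)>2t^2=\varepsilon$. This case has probability at most $\delta/4$.

*Failure of $G_2$ with $\hat m<m$.* Here $\hat s\ge y_+$. Since $u\hat m=s+u(y_+-y_-)$, failure of $G_2$ gives
$$\bar uy_++uy_-<s-t(\tfrac12+u).$$
The left side averages independent copies of $Z=\bar u(\tilde\rho-m)^++u(m-\tilde\rho)^+\ge0$. We have $\mathbb EZ=s$ and
$$\mathbb EZ^2\le s(\bar u^2\bar m+u^2m)=u(\bar u^2m\bar m+s^2)\le u/2.$$
An average of $N$ independent copies of a nonnegative variable $Z$ falls at least $\Delta>0$ below its mean with probability at most $\exp(-N\Delta^2/(2\mathbb EZ^2))$ [10]. Since $(\frac12+u)^2\ge2u$, this case has probability at most $e^{-2Nt^2}=\delta/4$.

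*Construction of $\mathbb Q$.* On $G_1\cap G_2$, put
$$m'=\min\Big\{m,\ \hat m,\ \frac{\hat s+t/2}u\Big\},\qquad s'=\min\{\hat s+t/2,\ m'(1-m')\}.$$
The two events and (5) give $\hat m-t\le m'\le\hat m$. Also $s'\ge um'$, because $\hat s+t/2\ge um'$ and $1-m'\ge\bar m\ge u$. We next check that $m'(1-m')\ge\hat s-t/2$.

- If $m'=\hat m$, this follows from $\hat s\le\hat m(1-\hat m)$.
- If $m'=(\hat s+t/2)/u$, then $m'(1-m')\ge um'=\hat s+t/2$.
- If $m'=m<\hat m$, it suffices to show $\hat m(1-\hat m)-m\bar m\le t/2$. The left side is negative when $\hat m>\bar m$. Otherwise, Lemma 4.1(1) and $G_1$ bound it by $\sqrt{\varepsilon/8}=t/2$.

Thus $m'\in\mathcal T$ and $2s'\in\mathcal D_1$. If $m'=0$, the point mass at zero has the required properties. Otherwise, let $\mathbb Q$ put mass $s'/m'$ at $0$, mass $s'/(1-m')$ at $1$, and the remainder at $m'$. Its mean is $m'$ and its MAD is $2s'$, so $\mathbb Q\in\mathcal P_1$.

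Let $c$ be concave and nondecreasing. Its piecewise linear interpolant at $0,m',1$ lies below $c$ and has the form $\gamma+\alpha\rho-\beta(m'-\rho)^+$ with $\alpha,\beta\ge0$. By (3), $\mathbb E_{\mathbb P^\star}(m'-\tilde\rho)^+\le um'\le s'$. Therefore
$$\mathbb E_{\mathbb P^\star}[c]\ge\gamma+\alpha m-\beta s'\ge\gamma+\alpha m'-\beta s'=\mathbb E_{\mathbb Q}[c].\qquad∎$$

*Proof of Theorem 5.2.* For $K\ge1$ we have $\mathcal P_1\subseteq\mathcal P_K$. On the event of Lemma 5.3,
$$v^\star\le\mathbb E_{\mathbb Q}[r_{\hat n}]\le\mathbb E_{\mathbb P^\star}[r_{\hat n}].$$

For $K<1$, Lemma 4.1(1) provides $x\in(q_0,1/2)$ with $\Gamma(x,q_0)>K$. Let $\mathbb P^\star$ be Bernoulli($q_0$). By Lemma 4.3, for suitable $N$ and $\delta$, the interval $\mathcal D_K$ lies strictly above $d$ with probability greater than $\delta$.

On that event, write its lower endpoint as $2q_1\bar q_1$ with $q_0<q_1\le1/2$. By (4), every $\mathbb P\in\mathcal P_K$ has mean at least $q_1$. For $n<R\mu/C$, concavity and strict monotonicity give
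$$\inf_{\mathbb P\in\mathcal P_K}\mathbb E_{\mathbb P}[r_n]\ \ge\ \bar q_1r_n(0)+q_1r_n(1)\ >\ \mathbb E_{\mathbb P^\star}[r_n]\ \ge\ 0.$$
Taking $n=1$ shows $v^\star>0$, which forces $\hat n<R\mu/C$. Taking $n=\hat n$ then shows $v^\star>\mathbb E_{\mathbb P^\star}[r_{\hat n}]$, so (2) fails. ∎

## 6 Conclusion

Among distributions with a given bounded support and MAD, those concentrated on the two endpoints give the slowest exponential decay of the tails of the empirical MAD. This fact determines the smallest valid radius in the data-driven model of [16]. The constant 9 can be lowered to $K^\star\in(1.09,1.1)$ for coverage and to $1$ for the revenue guarantee, and neither can be lowered further uniformly. We have not determined where the social optimizer's best constant lies in $[1,K^\star]$, or whether the factor two in the upper-tail bound of Theorem 3.1 is needed.

## A Proofs of Section 3

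*Proof of Lemma 3.2, statement (1).* Let $p$ be the fraction of samples strictly above $\hat m$. For every real $c$,
$$\hat s=\frac1N\sum_i(\hat\rho_i-c)\big(\mathbf 1\{\hat\rho_i>\hat m\}-p\big).$$
Indeed, the right side does not depend on $c$, and it equals $\hat s$ at $c=\hat m$.

Taking $c=0$ gives $p\bar p\ge\hat s\ge x\bar x$, so $p\in[x,\bar x]$. Taking $c=m$ gives $\hat s\le\bar py_++py_-$. Because $p\in[x,\bar x]$, this last expression is a convex combination of $T_+^x$ and $T_-^x$. ∎

*Proof of Lemma 3.2, statement (2).* By reflection, assume $\hat m\le m$. Put $A=1-\hat m\ge\bar m$ and $B=y_+/\bar m$. By (3), $A+B\le1$ and $AB\le\hat s\le x\bar x$. Moreover,
$$T_+^x=y_++x(m-\hat m)=\bar m(B-x)+xA.$$
If $B\ge x$, then $\bar m\le A$ gives $T_+^x\le AB\le x\bar x$. If $B<x$, then $\bar m\ge\theta\ge x$ gives $T_+^x\le x(A+B-x)\le x\bar x$. ∎

*Proof of Lemma 3.3.* Reflection exchanges $T_+^x$ and $T_-^x$ and preserves $\theta$, so we treat $T_+^x$. It is the sample average of
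$$\ell(\rho)=\bar x(\rho-m)^++x(m-\rho)^+.$$
Since $1-x-\theta>0$, we may set
$$z=\log\frac{x\bar\theta}{\bar x\theta},\qquad\lambda=\frac z{1-x-\theta}.$$
Both have the sign of $x-\theta$. As in [1], we bound $e^{\lambda\ell}$ by its chords on $[0,m]$ and $[m,1]$:
$$e^{\lambda\ell(\rho)}\le1+\frac{(\rho-m)^+}{\bar m}\big(e^{\lambda\bar x\bar m}-1\big)+\frac{(m-\rho)^+}m\big(e^{\lambda xm}-1\big).$$
Taking expectations gives
$$\mathbb Ee^{\lambda\ell(\tilde\rho)}\le M(m):=1+s\lambda\int_0^1\big(\bar xe^{\lambda\tau\bar x\bar m}+xe^{\lambda\tau xm}\big)\,\mathrm d\tau.$$
We regard $M$ as a function of $m\in[\theta,\bar\theta]$ with $s$ fixed, and claim that it is largest at $m=\theta$.

Let $G(y)=\theta e^{y\bar\theta}+\bar\theta e^{-y\theta}$, which is nondecreasing for $y\ge0$. Substituting $s=\theta\bar\theta$ gives
$$M(\theta)=e^{\lambda s}G\big(\lambda(1-x-\theta)\big),\qquad M(\bar\theta)=e^{\lambda s}G\big(\lambda(x-\theta)\big).$$

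If $x>\theta$, then $\lambda>0$ and $M$ is convex. Since $0<x-\theta\le1-x-\theta$, we have $M(\bar\theta)\le M(\theta)$, and the claim follows.

If $x<\theta$, then $\lambda<0$ and
$$M'(m)=s\lambda^2\int_0^1\tau\big(x^2e^{\lambda\tau xm}-\bar x^2e^{\lambda\tau\bar x\bar m}\big)\,\mathrm d\tau.$$
For $m\ge\theta$, the ratio of the first term in parentheses to the second is
$$\Big(\frac x{\bar x}\Big)^2e^{|\lambda|\tau(1-x-m)}\le\Big(\frac x{\bar x}\Big)^2e^{-z}=\frac{x\theta}{\bar x\bar\theta}\le1.$$
Thus $M'\le0$, and the claim follows again.

In either case, Markov's inequality bounds the probability in the lemma by $(e^{-\lambda x\bar x}M(\theta))^N$. Finally, $x\bar x-s=(x-\theta)(1-x-\theta)$ gives
$$e^{-\lambda x\bar x}M(\theta)=e^{-z(x-\theta)}G(z)=e^{-zx}\,\bar\theta/\bar x=e^{-\mathrm{kl}(x,\theta)}.\qquad∎$$

## B Proofs of Section 4

*Proof of Lemma 4.1, statement (1).* We have $q\bar q-x\bar x=(q-x)(1-q-x)$. For $w=(x+2q)/3$, the assumptions give $0\le1-q-x\le1-2w$. By (5),
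$$\Gamma(x,q)\le16w\bar w(1-2w)^2=16w\bar w(1-4w\bar w)\le1.$$
The identity in (5) shows that $\Gamma(x,q)\to16q\bar q(1-4q\bar q)$ as $x\to q$. This limit equals one at $q_0$. ∎

*Proof of Lemma 4.1, statement (2).* At $(x,q)=(0.05,0.24)$,
$$8(q\bar q-x\bar x)^2=0.14558408,\qquad \mathrm{kl}(x,q)=\log\tfrac54-\tfrac1{20}\log6<0.133556.$$
The ratio exceeds $1.09$.

For the upper bound, let $0<x<q\le1/2$. Put $y=q+x$ and $z=(q-x)/y$, both in $(0,1)$. In (5), split $1/(w_\tau\bar w_\tau)=1/w_\tau+1/\bar w_\tau$. Integrate the first term exactly, and apply Jensen's inequality to the second, using $w\ge y/2$. This gives
$$\frac{2\,\mathrm{kl}(x,q)}{(q-x)^2}\ge\frac{J(z)}y+\frac1{1-y/2},$$
where
$$J(z)=\int_{-1}^1\frac{1+\xi}{1+z\xi}\,\mathrm d\xi=\frac2z-\frac{1-z}{z^2}\log\frac{1+z}{1-z}.$$
The integral form shows that $J$ is convex. Direct evaluation gives
$$J'(\tfrac35)=\tfrac{175}{27}\log4-\tfrac{325}{36}<0,\qquad J'(\tfrac23)=\tfrac92\log5-\tfrac{36}5\in(0,0.0425),$$
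and $J(\frac23)=3-\frac34\log5>1.7929$. The minimizer therefore lies in $[\frac35,\frac23]$, and the tangent at $\frac23$ yields
$$J\ge1.7929-0.0425/15>1.79.$$

Next, $1/(1-y/2)\ge0.97+0.68y$, because $0.97+0.195y-0.34y^2<1$ for all $y$. Define
$$p(y)=14.55\,y(1-y)^2-0.97y-0.68y^2.$$
With $\zeta=y-0.29$, we have for $y\in[0,1]$
$$p(y)=1.78856195-0.021435\,\zeta+(14.55y-21.341)\zeta^2\le1.7886+0.022|\zeta|-6\zeta^2<1.79.$$
Combining these estimates gives $2\,\mathrm{kl}(x,q)\ge14.55(q-x)^2(1-y)^2$. Hence $K^\star\le16/14.55<1.1$. ∎

The last lemma completes the proof of Theorem 4.2 and uses its notation.

**Lemma B.1.** *Suppose $K\ge K^\star$, $m\le1/2$, and $h<s<1/4-h$. Then coverage fails with probability at most $\delta$.*

*Proof.* We first note that $U_-$ can be discarded when $x_1>m$. Indeed, $\hat\theta\ge x_1>m$ implies $\hat m>m$, and then $T_+^{x_1}\ge T_-^{x_1}$.

Consider one of the remaining events among $L_\pm$ and $U_\pm$, and let $x$ be the corresponding value $x_0$ or $x_1$. Set $\nu=\bar m$ for the plus sign and $\nu=m$ for the minus sign. In every case $x\le\nu$, so the summands of $T_\pm^x$ lie in $[0,\bar x\nu]$. Their mean $s$ is less than $\bar x\nu$. For $U_\pm$ this follows from $s<x\bar x$, and for $L_\pm$ it follows from $\theta\le\nu$ and $\bar\theta<\bar x$.

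After dividing the summands by $\bar x\nu$, Lemma 2.1(1) and (5) bound the probability of the event by
$$\exp\Big(-\frac{Nh^2}{2\sigma(\bar x\nu-\sigma)}\Big),\qquad\sigma=\frac{x\bar x+2s}3. \tag{6}$$
We will use $\bar x\le\frac{49}{48}-\frac43x\bar x$, which is equivalent to $(x-\frac18)^2\ge0$.

For $U_\pm$, we have $x\bar x\ge\sigma$. Thus $\bar x\le\frac{49}{48}-\frac43\sigma$, and maximizing over $\sigma$ gives
$$\sigma(\bar x\nu-\sigma)\le\frac{(49/48)^2\nu^2}{4(1+4\nu/3)}.$$
For $L_\pm$, we have $\frac32\sigma-x\bar x=(s+h)/2<\frac18$. Thus $\bar x\le\frac{19}{16}-2\sigma$, and
$$\sigma(\bar x\nu-\sigma)\le\frac{(19/16)^2\nu^2}{4(1+2\nu)}.$$
Since $8h^2\ge1.09\,\varepsilon$, the bound (6) is at most $(\delta/4)^{\beta_U(\nu)}$ or $(\delta/4)^{\beta_L(\nu)}$, respectively, where
$$\beta_U(\nu)=\frac{0.087(3+4\nu)}{\nu^2},\qquad\beta_L(\nu)=\frac{0.193(1+2\nu)}{\nu^2}.$$
Because $m\le1/2$, Lemma 2.1(1) and (5) also give $\mathrm{Prob}(\hat m<m-t)\le(\delta/4)^{1/(4m\bar m)}$.

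Each event is already known to have probability at most $\delta/4$, and $(\delta/4)^\beta\le4^{1-\beta}\,\delta/4$ for $\beta\ge1$. The total failure probability is therefore at most
$$\frac\delta4\big(1+\chi(m)+\varphi(m)+\varphi(1-m)\big),$$
where
$$\chi(m)=4^{1-1/(4m\bar m)},\qquad\varphi(\nu)=\min\{1,4^{1-\beta_U(\nu)}\}+\min\{1,4^{1-\beta_L(\nu)}\}.$$
The function $\chi$ is nondecreasing on $(0,1/2]$, and $\varphi$ is nondecreasing on $(0,1]$. For $m\in(m_1,m_2]$, it therefore suffices to check that $\chi(m_2)+\varphi(m_2)+\varphi(1-m_1)\le3$. The entries below are rounded up.

| $(m_1,m_2]$ | $\chi(m_2)$ | $\varphi(m_2)$ | $\varphi(1-m_1)$ | Sum |
|---|---|---|---|---|
| $(0,0.34]$ | 0.86 | 0.13 | 2.00 | 2.99 |
| $(0.34,0.38]$ | 0.92 | 0.25 | 1.81 | 2.98 |
| $(0.38,0.42]$ | 0.97 | 0.41 | 1.56 | 2.94 |
| $(0.42,0.46]$ | 1.00 | 0.61 | 1.32 | 2.93 |
| $(0.46,0.50]$ | 1.00 | 0.83 | 1.07 | 2.90 |

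Every sum is below three, so the failure probability is at most $\delta$. ∎
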